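# Universal Escape for Continuous Maps Is Undecidable on Robust Instances in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether every point of the cube $[-1,1]^d$ leaves the cube under iteration of a given continuous map. For every $d\ge 3$, we prove that no sound algorithm in the bit model halts on all instances whose answer is stable under uniformly small continuous perturbations. Such algorithms are known to exist for the escape of a single point, and for the termination of linear and affine loops. Our proof turns a Turing machine into a continuous semialgebraic map. If the machine runs forever, then every continuous map at distance less than $10^{-3}$ has a trapped orbit. If the machine halts, then an $\varepsilon$-perturbation expels the whole cube within $O(\log(1/\varepsilon))$ steps, however long the machine runs. As a consequence, the synthesis of a bounded continuous feedback for polynomial systems of unrestricted degree in three variables is undecidable, even with a fixed time horizon and a fixed tolerance. In dimension one a complete decision method exists. Dimension two remains open.

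## 1 Introduction

Consider the loop

$$\textbf{while } z\in A \textbf{ do } z:=f(z),$$

where $A\subseteq\mathbb R^d$ is closed and $f\colon\mathbb R^d\to\mathbb R^d$ is continuous. One may ask whether it terminates from a given initial point, or whether it terminates from all initial points. The first question is the *Point Escape Problem*. The second, which is the usual termination problem of program verification, is the *Universal Escape Problem*.

For exactly specified systems, questions of this kind are undecidable already for piecewise affine maps [4, 22]. The standard proofs store a computation in ever finer digits of the state, and small perturbations destroy such an encoding. A substantial body of work shows that reachability and safety become decidable on robust instances [2, 3, 10, 21]. Robust simulations of Turing machines are possible when the orbits may be unbounded [11].

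Neumann [16] gave a precise form to the expectation that robustness restores decidability. A sound partial algorithm is called *complete* if it halts on every instance whose answer is locally constant. In [17] he showed that the Point Escape Problem for arbitrary continuous maps has a complete decision method in every dimension. He also raised the general question of how much of a system's behaviour can be determined from limited information about it. Neumann and Tembo [19] then found complete decision methods for the Universal Escape Problem for linear and affine maps. The problem that joins these two results is universal escape for continuous maps. On a compact set termination is semidecidable, and for semialgebraic data it is witnessed by polynomial ranking functions [18]. The issue is whether robust non-termination can always be certified.

We show that it cannot. For every $d\ge3$, the Universal Escape Problem has no complete decision method, even when $A$ is the fixed cube $[-1,1]^d$ (Theorem 9). The representation of maps and the notion of perturbation are those of [17]. In particular, all uniformly small continuous perturbations are allowed, and maps need not be invertible.

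The proof yields a gap of absolute size. From a Turing machine we compute a continuous semialgebraic map $f$ that fixes the origin. If the machine does not halt, then every continuous map at distance less than $10^{-3}$ from $f$ has an orbit that stays in the cube. If the machine halts, then for every $\varepsilon\in(0,1/2]$ some continuous map within $\varepsilon$ of $f$ expels every point in $O(\log(1/\varepsilon))$ steps. The implied constant does not depend on the machine.

This has three consequences for $d\ge3$. First, every sound and effective method of certifying trapped orbits from finite approximations of a map misses some robust instances. This applies, for example, to methods based on the homological Conley index [9, 13]. Second, an oracle suffices for a complete decision method if and only if it computes the halting problem. Third, there is a fixed horizon $T$ for which the following is undecidable, even with a fixed tolerance in the bound on $u$: given a rational polynomial map $p$ of arbitrary degree, is there a small continuous feedback $u$ such that $p+u$ empties the cube within $T$ steps?

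The closest earlier result is due to Franek and Krčál [7]. They proved that the robustness of a zero of a piecewise linear map $K\to\mathbb R^n$ cannot be approximated when $n\ge3$ is odd and $\dim K\ge 2n-2$, with a gap of the same form as ours. Their systems have more unknowns than equations. Square systems, such as the fixed point equation, are on the decidable side, because the topological degree is a complete test for robust zeros [8]. Our obstruction concerns the existence of any trapped orbit, and we obtain it from the Adian–Rabin theorem [1, 20]. The use of that theorem in topology goes back to Markov [14]. The use of perfect groups, and of commutators with relators, to hide a group from homology goes back to S. P. Novikov; see [23].

Those constructions realise a given group as the fundamental group of a manifold of dimension at least four. This cannot work inside $\mathbb R^3$, where a compact connected polyhedron with perfect fundamental group is simply connected. Our construction therefore imposes the relators dynamically. The origin repels a cone over a planar graph, whose fundamental group is free. The relators are spanned by the images of solid tori that lie far from the origin. If the presented group is non-trivial, it prevents any nearby map from emptying the cube. If it is trivial, the loops of the graph bound discs of escaping points, which pass through the tori. These discs are large, and a small perturbation cannot use them directly. The main step is to shrink them by pulling them back along an expanding part of the map.

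Section 2 collects the background from computable analysis, group theory and topology. Section 3 gives the construction and the main theorem. Sections 4 and 5 contain the consequences. The perturbation lemma is proved in Appendix A.

## 2 Preliminaries

### 2.1 Complete Decision Methods

We use the supremum norm on $\mathbb R^d$. We write $Q=[-1,1]^d$ and $\|f\|_Q=\max_{z\in Q}\|f(z)\|$, and we write $\|f\|_\infty$ for the supremum over all of $\mathbb R^d$.

A continuous map $f\colon\mathbb R^d\to\mathbb R^d$ is given to an algorithm by a *name*, which provides increasingly accurate enclosures of the images of dyadic cubes [17, 24]. This representation induces the topology of uniform convergence on compact sets. The maps compatible with a finite part of a name form an open set.

A *decision method* for a property of maps is a partial algorithm on names that answers correctly whenever it halts. An instance is *robust* if the answer is constant on some neighbourhood of it. Otherwise it is a *boundary instance*. A decision method cannot halt on a boundary instance, since it halts after reading only a finite part of the name. It is *complete* if it halts on all names of all robust instances.

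### 2.2 Perfect Presentations

Let $\mathbb F$ be the free group on $a_1,a_2$.

**Definition 1.** A *perfect presentation* is a list $P=(r_1,\dots,r_m;c_1,c_2)$ of non-empty words in $a_1^{\pm1},a_2^{\pm1}$ such that, for $i=1,2$, we have $c_i\in[\mathbb F,\mathbb F]$ and $c_i=a_i$ in the group
$$G_P=\langle a_1,a_2\mid r_1,\dots,r_m\rangle .$$

**Proposition 2.** There is a computable sequence $(P_n)_n$ of perfect presentations such that $G_{P_n}$ is trivial if and only if the $n$-th Turing machine halts.

*Proof.* By the Novikov–Boone theorem [5], there are a finitely presented group and a computable sequence of words $w_n$ such that $w_n=1$ in that group if and only if the $n$-th machine halts. The Adian–Rabin construction, in the form of [15, Lemma 3.6], computes from $w_n$ a finite presentation of a group that is generated by two specified elements and is trivial if and only if $w_n=1$. A search through Tietze transformations gives a finite presentation on two generators.

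Compute the abelianisation of this group. If it is non-trivial, replace the presentation by $\langle a_1,a_2\mid a_1^2,a_2^3,(a_1a_2)^5\rangle$, which presents the non-trivial perfect group $A_5$. The group is now perfect in all cases, so we find $c_1,c_2$ by enumerating consequences of the relators. ∎

**Proposition 3.** If $G_P$ is trivial, then each $c_i$ is equal in $\mathbb F$ to a product of conjugates of the words $r_j^{\pm1}$ in which, for every $j$, the words $r_j$ and $r_j^{-1}$ occur equally often.

*Proof.* The element $c_i$ is a product of commutators $p\cdot qp^{-1}q^{-1}$. Since $G_P$ is trivial, $p$ is a product of conjugates of words $r_j^{\pm1}$. Then $qp^{-1}q^{-1}$ is a product of conjugates of the inverses of the same words. ∎

### 2.3 Extending Maps

We use the Hurewicz theorem, the Mayer–Vietoris sequence and the homotopy extension property for polyhedral pairs [12]. We also use the following two standard facts.

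**(E1)** A continuous map from a closed subset of a metric space into a compact contractible polyhedron extends continuously to the whole space [6].

**(E2)** Let $S$ be a planar disc from which the interiors of finitely many disjoint interior discs have been removed. Orient all boundary circles anticlockwise. A map from $\partial S$ to a connected graph extends over $S$ if the outer loop is a product of conjugates of the inner loops, each used once.

For (E2), note that reordering the factors only changes the conjugating elements. Join the outer circle to the holes by arcs, and map these arcs to paths representing the conjugating elements. Cutting along the arcs leaves a disc whose boundary loop is null-homotopic.

## 3 The Universal Escape Problem

**Definition 4.** A continuous map $f\colon\mathbb R^d\to\mathbb R^d$ is *escaping* if for every $z\in Q$ there is a $k$ with $f^k(z)\notin Q$. It *escapes within $T$ steps* if we can always take $k\le T$. A map that is not escaping is *trapped*. The *Universal Escape Problem* in dimension $d$ asks whether a given map is escaping. The *margin* of $f$ is
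$$\operatorname{mar}(f)=\inf\{\|g-f\|_Q : g \text{ is continuous and escaping}\}.$$

These notions depend only on $f|_Q$. If $\pi\colon\mathbb R^d\to Q$ is a retraction, then $f+(g-f)\circ\pi$ agrees with $g$ on $Q$ and is everywhere within $\|g-f\|_Q$ of $f$. We may therefore measure perturbations by $\|\cdot\|_Q$. In particular, $f$ is a robust trapped instance if and only if $\operatorname{mar}(f)>0$.

**Proposition 5.** For each $T$, the maps that escape within $T$ steps form an open set. The escaping maps form an open and semidecidable set. For $d=1$, the Universal Escape Problem has a complete decision method.

*Proof.* A map $f$ escapes within $T$ steps if and only if $\min_{z\in Q}\max_{k\le T}\|f^k(z)\|>1$. The left-hand side depends continuously and computably on $f$. By compactness, an escaping map escapes within $T$ steps for some $T$.

Let $d=1$. If $f-\mathrm{id}$ takes both a positive and a negative value on $Q$, then all nearby maps have a fixed point in $Q$. This condition is semidecidable. If it fails, then adding an arbitrarily small constant of suitable sign makes $f$ escaping. The condition thus characterises the robust trapped instances. ∎

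### 3.1 The Map Associated with a Presentation

Fix $d\ge3$ and a perfect presentation $P$. We first define a map $F$ on a three-dimensional box. We then collapse one cross-section of the box to a point. All choices below are piecewise linear with rational data, and they can be made effectively.

**The cross-section.** Let $D=[0,8]\times[0,2]$, with points written $x=(u,y)$. For $i=1,2$ put
$$D_i=[0,8]\times[i-1,i],\qquad E_i=\{8\}\times[i-1,i],$$
and orient $E_i$ upwards. The graph $\Gamma=\partial D_1\cup\partial D_2$ is the union of $E_1$, $E_2$ and the tree
$$Y=(\{0\}\times[0,2])\cup([0,8]\times\{0,1,2\}).$$
Let $o=(8,0)$. By collapsing $Y$ we identify $\pi_1(\Gamma,o)$ with $\mathbb F$, so that $E_i$ corresponds to $a_i$. We say that a loop in $\Gamma$ *reads* a word if it represents the conjugacy class of that word.

We choose three auxiliary objects.

* A map $\varphi\colon\Gamma\to\Gamma$ that sends $Y$ to $o$ and sends $E_i$ to a loop at $o$ representing $c_i$.
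* A retraction $\rho\colon V\to\Gamma$ of the set $V=\{x\in D:\operatorname{dist}(x,\Gamma)\le1/4\}$. With it we choose a function $\chi\colon D\to[0,1]$ that equals $1$ where $\operatorname{dist}(x,\Gamma)\le1/8$ and equals $0$ where $\operatorname{dist}(x,\Gamma)\ge1/4$.
* A map $\psi\colon[0,2]\to[0,2]$ with $\psi(0)=\psi(1)=\psi(2)=0$ and the following property. The interval $(i-1,i)$ contains disjoint closed intervals $J_{i,1}<J_{i,2}<\cdots$, one for each letter of $c_i$. If the $p$-th letter is $a_l^{\pm1}$, then $\psi$ maps $J_{i,p}$ affinely onto $[l-1,l]$. It is increasing there for the exponent $+1$ and decreasing for the exponent $-1$.

Let $M=D\times[-12,8]$. We call the last coordinate $v$ of a point its *height* and denote it by $\operatorname{ht}$. We define $F\colon M\to M$ in three parts.

**The lower half.** For $v<0$ let
$$F(x,v)=\bigl(\varphi(\rho(x)),\ \max\{2\chi(x)v,-12\}\bigr)\quad\text{if }x\in V,$$
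and let $F(x,v)=(o,0)$ if $x\notin V$.

**The upper half.** For $v\ge0$ write
$$\mu=\max\{u,v\},\qquad \bar u=\min\{8u,8\},\qquad \bar v=\min\{8v,8\}.$$
Let $\theta_k$ equal $1$ for $\mu\le k$, equal $k+1-\mu$ for $k\le\mu\le k+1$, and equal $0$ for $\mu\ge k+1$. Put
$$b(u,y,v)=\bigl(8-\theta_2(8-\bar u),\ \theta_1\psi(y),\ \theta_3\bar v\bigr).$$
We need the following properties, which can be read off the formula.

* **(b1)** If $\mu\le1$, then $b(u,y,v)=(8u,\psi(y),8v)$.
* **(b2)** If $1\le\mu\le3$, then the image has height $\bar v$ and satisfies $\mu=8$.
* **(b3)** If $\mu\ge3$, then the image is $(o,\theta_3\bar v)$. For $\mu\ge4$ it is $(o,0)$.
* **(b4)** The map $b$ sends $Y\times[0,8]$ into itself.

We let $F=b$ on the upper half, except on the following solid tori.

**The tori.** For $i=1,2$ and $1\le j\le m$, choose pairwise disjoint closed annuli $A_{ij}$ in the interior of $D_i$. Give each annulus coordinates $(\zeta,s)\in S^1\times[-1,1]$. On $T_{ij}=A_{ij}\times[6,7]$ put $t=2v-13$, and write
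$$(s,t)=\lambda\omega,\qquad \lambda\in[0,1],\quad \omega\in\partial([-1,1]^2).$$
Choose a loop $\ell_j\colon\partial([-1,1]^2)\to\Gamma$ that reads $r_j$. On $T_{ij}$ let
$$
F=\begin{cases}
\bigl(\ell_j(\omega),\,-24(1-\lambda)\bigr)&\text{if }\lambda\ge1/2,\\[2pt]
\bigl(2\lambda\,\ell_j(\omega),\,-12\bigr)&\text{if }\lambda\le1/2.
\end{cases}
$$
The second value lies in $M$ because $D$ is convex and contains $(0,0)$.

The function $\operatorname{ht}\circ F$ is continuous on $M$, and $F$ is continuous wherever $\operatorname{ht}F\ne0$. Moreover,
$$|\operatorname{ht}F(x,v)|\le8|v|\qquad\text{for }|v|\le1.\tag{1}$$

**Collapsing the zero level.** For $0\le\eta\le1$ define $e_\eta\colon M\to\mathbb R^d$ by
$$e_\eta(x,v)=\Bigl(\tfrac{\max\{|v|,\eta\}}{200}\,x,\ \tfrac v9,\ 0,\dots,0\Bigr).$$
Define $\kappa_\eta\colon\mathbb R^d\to M$ by $\kappa_\eta(z)=(x,v)$, where $v$ is $9z_3$ clamped to $[-12,8]$, and $x$ is $200(z_1,z_2)/\max\{|v|,\eta\}$ clamped coordinatewise to $D$. If $\eta=v=0$, take $x=o$. For $\eta>0$ the map $\kappa_\eta$ is continuous and satisfies $\kappa_\eta\circ e_\eta=\mathrm{id}_M$. Our instance is
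$$f_P=e_0\circ F\circ\kappa_0.$$

**Proposition 6.** The map $f_P$ is continuous and semialgebraic, and it fixes the origin. A name of $f_P$ can be computed from $P$.

*Proof.* We have $\|e_0(x,v)\|=|v|/9$. Together with the continuity properties of $F$, this shows that $e_0\circ F$ is continuous. The map $\kappa_0$ is continuous off the hyperplane $z_3=0$. By (1), $f_P$ vanishes on that hyperplane and is continuous at each of its points.

The construction gives a first-order formula with rational coefficients for the graph of $f_P$. By Tarski's theorem we can decide whether $f_P$ maps a given rational cube into a given open rational box. This yields a name. ∎

### 3.2 Robust Trapped Instances

Suppose that all points leave the cube. We can then label each point by the place where it leaves. We show that these labels can be made to depend continuously on the point, with values in the presentation complex of $G_P$.

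**Lemma 7.** If $G_P$ is non-trivial, then $\operatorname{mar}(f_P)\ge10^{-3}$.

*Proof.* Let $\delta=10^{-3}$, and let $g$ be an escaping map with $\|g-f_P\|_Q<\delta$. We show that $G_P$ is trivial.

Let $X$ be obtained from $\Gamma$ by attaching, for each $j$, a copy of $[-\frac12,\frac12]^2$ along the map $\omega/2\mapsto\ell_j(\omega)$. Then $\pi_1(X)=G_P$. Since $c_i=a_i$ in $G_P$, the loops $\varphi\circ\ell_j$ are null-homotopic in $X$. Hence $\varphi$ extends to a map $\hat\varphi\colon X\to X$, which induces the identity on $\pi_1(X)$.

Define a continuous map $L\colon\{\operatorname{ht}F<0\}\to X$ as follows. On the core $\{\lambda\le1/2\}$ of $T_{ij}$, it is the point $(s,t)$ of the $j$-th cell. Everywhere else it is the $D$-component of $F$, which lies in $\Gamma$.

For $z\in Q$ write $F(\kappa_0(z))=(x(z),v(z))$. The third coordinate of $f_P(z)$ is at most $8/9$, and the other coordinates lie in $[0,1/2]$. Thus $g(z)\notin Q$ if and only if $g_3(z)<-1$. Let
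$$B=\{z\in Q: g_3(z)\le-1\}.$$
On $B$ we have $v(z)<-8$. In particular $z_3\ne0$ on $B$, so $x$, $v$ and $L\circ\kappa_0$ are continuous there.

Let $z\in B$ with $v(z)\ge-11$. Then $x(z)\in\Gamma$ and $9g_3(z)\in[-12,-9]$. Let $\xi(z)$ be the $D$-component of $\kappa_0(g(z))$. The definitions of $e_0$ and $\kappa_0$ give
$$\|\xi(z)-x(z)\|\le\frac{200\delta+8\cdot9\delta}{9}<\frac18 .$$
We can therefore define a continuous map $L'\colon B\to X$ by
$$
L'(z)=\begin{cases}
\rho(\xi(z))&\text{if }v(z)\ge-10,\\
\rho\bigl((1-\tau)\xi(z)+\tau x(z)\bigr)&\text{if }v(z)=-10-\tau,\ 0\le\tau\le1,\\
L(\kappa_0(z))&\text{if }v(z)\le-11.
\end{cases}
$$

Suppose that $z\in B$ and $g(z)\in Q$. Then $g_3(z)=-1$, so $v(z)\ge-10$ and $\kappa_0(g(z))=(\xi(z),-9)$. Since $\chi(\xi(z))=1$, the map $F$ sends this point to $(\varphi(\rho(\xi(z))),-12)$. It follows that
$$g(z)\in B,\qquad g^2(z)\notin Q,\qquad L'(g(z))=\hat\varphi(L'(z)).\tag{2}$$

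Choose $N$ such that $g$ escapes within $N+1$ steps. The closed sets
$$Q_k=\{z: z,g(z),\dots,g^k(z)\in Q\text{ and }g^k(z)\in B\},\qquad0\le k\le N,$$
cover $Q$. On $Q_k$ let $\Psi=\hat\varphi^{\,N-k}\circ L'\circ g^k$. If a point lies in $Q_k\cap Q_l$ with $k<l$, then (2) shows that $l=k+1$ and that the two definitions agree. Hence $\Psi\colon Q\to X$ is continuous.

For $x\in\Gamma$, the point $e_0(x,-9)$ lies in $Q_0$, and $\Psi(e_0(x,-9))=\hat\varphi^{\,N+1}(x)$. The map $\hat\varphi^{\,N+1}|_\Gamma\colon\Gamma\to X$ is surjective on fundamental groups, and we have factored it through the contractible space $Q$. Thus $G_P$ is trivial. ∎

### 3.3 Boundary Instances

The converse is the heart of the argument.

**Lemma 8.** There is an absolute constant $C_0$ with the following property. If $G_P$ is trivial, then for every integer $\nu\ge1$ there is a continuous map $g$ with $\|g-f_P\|_\infty\le2\cdot8^{-\nu}$ that escapes within $C_0\nu$ steps.

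We outline the argument here. Appendix A contains the complete proof.

Let $\eta=8^{-\nu}$. Since $e_0$ collapses the zero level, we may replace any value of $F$ of height in $[-\eta,\eta]$ by any other such value. We use this freedom to make every orbit either leave the cube or arrive in the cross-section $D\times\{-\eta\}$. The subset $\Gamma\times\{-\eta\}$ of this cross-section already consists of escaping points. It remains to span its loops by discs of escaping points of small height, and to send the arriving orbits to those discs.

Proposition 3 provides spanning discs of large height, which weave through the tori. By (b1), the box over $[0,1]\times J_{i,p}$ is expanded onto the box over one of the rectangles $D_l$. Pulling back one disc for each letter of $c_i$, and joining the results, gives a new disc for $\partial D_i$ that is eight times lower. After $\nu+1$ rounds the discs are low enough.

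We can now state the main theorem.

**Theorem 9.** Let $d\ge3$. There is a computable sequence $(f_n)_n$ of continuous semialgebraic maps $\mathbb R^d\to\mathbb R^d$, all fixing the origin, with the following properties.

1. If the $n$-th Turing machine does not halt, then every continuous map $g$ with $\|g-f_n\|_Q<10^{-3}$ is trapped.
2. If the $n$-th Turing machine halts, then for every $\varepsilon\in(0,1/2]$ there is a continuous map $g$ with $\|g-f_n\|_\infty\le\varepsilon$ that escapes within $C\log(1/\varepsilon)$ steps. Here $C$ is an absolute constant.

In particular, the Universal Escape Problem in dimension $d$ has no complete decision method.

*Proof.* Let $f_n=f_{P_n}$, with $P_n$ as in Proposition 2. The stated properties follow from Proposition 6 and Lemmas 7 and 8.

Every $f_n$ is trapped, and it is robust if and only if the $n$-th machine does not halt. Running a complete decision method on the names of the maps $f_n$ would therefore semidecide the complement of the halting problem. ∎

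## 4 Oracles and Variable Sets

The halting problem is exactly what a complete decision method lacks.

**Corollary 10.** Let $d\ge3$ and $S\subseteq\mathbb N$. The Universal Escape Problem in dimension $d$ has a complete decision method with oracle $S$ if and only if $S$ computes the halting problem.

*Proof.* Suppose that such a method exists. By Theorem 9, the complement of the halting problem is computably enumerable relative to $S$. Hence $S$ computes the halting problem.

For the converse, let $p$ be a rational polynomial map and let $\varepsilon>0$ be rational. By Proposition 5 and the Weierstrass approximation theorem, $\operatorname{mar}(p)<\varepsilon$ holds if and only if some escaping rational polynomial map $q$ satisfies $\|q-p\|_Q<\varepsilon$. This condition is semidecidable, so $S$ decides it.

Given $f$, search for $p$ and $\varepsilon$ with $\|f-p\|_Q<\varepsilon\le\operatorname{mar}(p)$. The search succeeds if and only if $\operatorname{mar}(f)>0$. Run it in parallel with the test for escaping maps from Proposition 5. ∎

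In [17] the closed set $A$ is part of the input. It is given by lists of cubes that exhaust its interior and its complement. Robustness then includes perturbations of $A$, so a complete method may have fewer obligations. This does not help.

**Corollary 11.** Let $d\ge3$. There is no complete decision method for the problem of deciding, given a continuous map $f$ and a closed set $A\subseteq\mathbb R^d$, whether all points of $A$ leave $A$ under iteration of $f$.

*Proof.* If the $n$-th machine halts, then $(f_n,Q)$ is a boundary instance. Suppose that it does not halt. Choose $s<1$ so close to $1$ that, whenever $\|g-f_n\|_Q<\frac12 10^{-3}$, the map $z\mapsto g(sz)/s$ is at distance less than $10^{-3}$ from $f_n$ on $Q$. By Theorem 9, every such $g$ has an orbit in $sQ$. The closed sets whose interior contains $sQ$ form a neighbourhood of $Q$. Hence $(f_n,Q)$ is robust, and we conclude as in Theorem 9. ∎

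## 5 Polynomial Systems

A perturbation of $p$ can be regarded as a feedback law for the control system $z_{k+1}=p(z_k)+u_k$. Since the constants in Theorem 9 are absolute, we obtain an undecidable problem with finite input, fixed horizon and fixed tolerance.

**Theorem 12.** There is a number $T$ such that the following holds for every $d\ge3$. Given a polynomial map $p\colon\mathbb R^d\to\mathbb R^d$ with rational coefficients and unrestricted degree, no algorithm can distinguish the following two cases, even under the promise that one of them holds.

1. There is a rational polynomial map $u$ with $\|u\|_Q\le10^{-4}$ such that $p+u$ escapes within $T$ steps.
2. For every continuous map $u$ with $\|u\|_Q\le9\cdot10^{-4}$, the map $p+u$ is trapped.

Moreover, no total computable function of $p$ bounds the least degree of $u$ in the first case.

*Proof.* Let $\varepsilon=10^{-4}/3$ and $T=\lceil C\log(1/\varepsilon)\rceil$. Compute a rational polynomial map $p_n$ with $\|p_n-f_n\|_Q<\varepsilon$.

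If the $n$-th machine does not halt, then the second case holds for $p_n$ by Theorem 9. If it halts, then some $g$ within $\varepsilon$ of $f_n$ escapes within $T$ steps. By Proposition 5, so does some rational polynomial map $q$ with $\|q-g\|_Q<\varepsilon$. The first case then holds with $u=q-p_n$. Distinguishing the two cases would thus decide the halting problem.

For a given degree bound, the existence of a real polynomial map $u$ with the properties in the first case is a sentence in the first-order theory of the reals. A computable degree bound would therefore allow us to distinguish the cases. ∎

In particular, for $d\ge3$ the margin of a rational polynomial map cannot be computed to within $10^{-4}$.

## 6 Conclusion and Future Work

For continuous maps, robustness makes the escape of one point decidable. From dimension three onwards, it does not make the escape of all points decidable. The failure is topological. The orbits of our maps do not follow the steps of a computation, and the escape time of the perturbed map does not depend on the running time of the machine. What cannot be bounded is how intricate the perturbation must be.

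We have not settled dimension two. Our construction needs a cross-section that contains a graph with non-abelian fundamental group, and this requires three dimensions in total. It also relies on non-invertible maps, and on perturbations that are small only in the uniform norm. It would be interesting to determine the dimensions in which complete decision methods exist for homeomorphisms and for flows.

## A Proof of Lemma 8

Assume that $G_P$ is trivial, and fix $\nu\ge1$. All implied constants in this appendix are absolute. Put
$$\eta=8^{-\nu},\qquad\beta=\eta/16,\qquad\alpha=8^{-\nu-1}\beta=2^{-6\nu-7}.$$
Call a point of $M$ *low* if its height lies in $[-\eta,\eta]$. Call a map $h$ from a subset of $M$ to $M$ *admissible* if, at every point $z$ of its domain, either $h(z)=F(z)$ or both $h(z)$ and $F(z)$ are low.

We shall construct a continuous admissible map $H\colon M\to M$ under which every orbit reaches a height below $-9$ within $O(\nu)$ steps. We use the following sets:
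$$
\begin{aligned}
\Omega&=(\Gamma\times[-12,\alpha])\cup(D\times[\alpha,8]), & \Lambda&=D\times\{-\eta\},\\
Z&=(\Gamma\times[-12,-\eta])\cup(D\times\{-12\}), & W&=\{o\}\times[-\eta,8],\\
O&=\{z\in D\times[\alpha,8]:\mu\ge5\}. &&
\end{aligned}
$$
We call $\Gamma\times[-12,8]\subseteq\Omega$ the *tube*. Note that $\Lambda\cap(\Omega\cup Z)=\Gamma\times\{-\eta\}$.

### A.1 A first approximation

We define a continuous admissible map $h\colon\Omega\to\Omega\cup Z\cup\Lambda$ in four steps.

**Step 1.** On $\Gamma\times[-12,-\eta/2]$ let $h=F$. The values lie in $Z$.

**Step 2.** On $D\times[\alpha,8]$ let $h=b$ where $\mu\le4$, and let $h=(o,-\eta(\mu-4))$ where $4\le\mu\le5$. The values lie in $D\times[8\alpha,8]$ for $\mu\le3$, and in $W$ for $3\le\mu\le5$.

**Step 3.** We define $h$ on $O$, with values in $Z\cup\Lambda$. Let $T'_{ij}$ be the solid torus $\{\lambda\le1-\eta/24\}\subseteq T_{ij}$. First prescribe the following values:

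* $h=(o,-\eta)$ where $\mu=5$;
* $h(x,v)=(\varphi(x),-\eta)$ at the points of $O$ with $x\in\Gamma$;
* $h=F$ on each $T'_{ij}$.

The first two prescriptions agree where both apply, because a point of $\Gamma$ with $u\le5$ lies in $Y$. The third has values in $Z$, and it equals $(\ell_j(\omega),-\eta)$ on $\partial T'_{ij}$.

Write $c_i$ as in Proposition 3, with $q_{ij}$ conjugates of $r_j$ and $q_{ij}$ conjugates of $r_j^{-1}$. Choose a continuous function $\sigma_i\colon D_i\to[\frac{11}2,\frac{15}2]$ whose restriction to each annulus $A_{ij}$ depends only on $\zeta$, in the following way. As $\zeta$ goes round the circle, $\sigma_i$ rises linearly from $\frac{11}2$ to $\frac{15}2$ and falls back linearly, $q_{ij}$ times. If $q_{ij}=0$, it is constantly $\frac{11}2$. Let $S_i\subseteq O$ be the graph of $\sigma_i$.

The disc $S_i$ misses $\{\mu=5\}$, and it meets the tube exactly in $\partial S_i$. On $\partial S_i$ the map $h$ reads $c_i$. The disc meets $T'_{ij}$ in $2q_{ij}$ disjoint discs. The coordinates $(s,t)$ map each of them homeomorphically onto the square $\{\lambda\le1-\eta/24\}$, with opposite orientations on rising and falling pieces. Hence $h$ reads $r_j$ on the boundaries of $q_{ij}$ of these discs, and $r_j^{-1}$ on the boundaries of the others. By (E2), $h$ extends over the rest of $S_i$ with values in $\Gamma\times\{-\eta\}$. Thus
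$$h(S_i)\subseteq Z.\tag{3}$$
This is the only place where we use the triviality of $G_P$.

On the closure of $O\setminus\bigcup T'_{ij}$, all values prescribed so far lie in the rectangle $\Lambda$. By (E1) we extend $h$ over this set with values in $\Lambda$. The values of $F$ on this set are low, so $h$ is admissible there.

**Step 4.** On $E_i\times[-\eta/2,\alpha]$ let $h(x,v)=(\varphi(x),-\eta)$. This agrees with Steps 1 and 3.

It remains to treat $Y\times[-\eta/2,\alpha]$. Here $h$ is already defined on the top, on the bottom, and over the points of $Y\cap(E_1\cup E_2)$. By (b1)–(b4), all these values lie in the tree
$$\Theta=(Y\times\{8\alpha\})\cup(\{o\}\times[-\eta,8\alpha]).$$
We extend $h$ with values in $\Theta$, using (E1). Both $h$ and $F$ take low values on $\Gamma\times[-\eta/2,\alpha]$.

### A.2 A correction near height $\beta$

Let $R_{i,p}=[0,1]\times J_{i,p}$. Let $K_i$ be the closure of $D_i\setminus\bigcup_pR_{i,p}$. This is a rectangle with notches cut into its left side, so it is a closed disc. Put
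$$U_i=K_i\times[\beta/2,2\beta],\qquad \Sigma_+=(\Gamma\times[-\eta,\eta])\cup(D\times[4\beta,\eta]),\qquad \Sigma=\Sigma_+\cup\Lambda .$$
The part of $U_i$ with $u\le5$ is mapped by $h$ into $\Sigma_+$. The part with $u\ge5$ is mapped into $\Lambda$.

**Lemma 13.** The map $h$ can be changed in the interior of $U_i$, remaining continuous and keeping $h(U_i)\subseteq\Sigma$, so that it maps $K_i\times\{\beta\}$ into the tube.

*Proof.* Let $h_0=h(\cdot,\beta)\colon K_i\to\Sigma$. It maps $\partial K_i$ into $\Gamma\times[-\eta,\eta]$. We traverse $\partial K_i$ anticlockwise and project the image to $\Gamma$.

The edge $E_i$ contributes $c_i$. The segments $\{1\}\times J_{i,p}$ are traversed downwards and in decreasing order of $p$. By (b1) and the choice of $\psi$, they contribute $c_i^{-1}$ in total. The rest of $\partial K_i$ is sent into $Y$. The boundary loop therefore reads the trivial word. Hence there is a map $h_1\colon K_i\to\Gamma\times[-\eta,\eta]$ that agrees with $h_0$ on $\partial K_i$.

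Gluing $h_0$ and $h_1$ gives a map $\gamma\colon S^2\to\Sigma$. The polyhedra $\Sigma_+$ and $\Lambda$ are contractible, and they meet in the connected graph $\Gamma\times\{-\eta\}$. So $\Sigma$ is simply connected, and the Hurewicz theorem and the Mayer–Vietoris sequence give
$$\pi_2(\Sigma)\cong H_2(\Sigma)\cong H_1(\Gamma).$$
Consider the rectangle $[5,8]\times[i-1,i]$ in the domain of $h_0$. Its boundary divides $S^2$ into a disc that $\gamma$ maps into $\Lambda$ and a disc that $\gamma$ maps into $\Sigma_+$. On this boundary $\gamma$ reads $c_i$. Up to sign, the class of $\gamma$ thus corresponds to the class of $c_i$ in $H_1(\Gamma)$. That class is zero, because $c_i\in[\mathbb F,\mathbb F]$.

It follows that $h_0$ and $h_1$ are homotopic in $\Sigma$ relative to $\partial K_i$. Combine this homotopy with the constant homotopy on $\partial U_i$, and apply the homotopy extension property to the pair $\bigl(U_i,\ \partial U_i\cup(K_i\times\{\beta\})\bigr)$. ∎

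From now on $h$ denotes the map corrected in this way for $i=1,2$. It is still admissible, since $\Sigma$ and $F(U_i)$ consist of low points. It is unchanged on the tube, on the discs $S_i$, on the set $\{\mu=8\}$, and on the boxes $R_{i,p}\times[\alpha,1]$.

### A.3 Good points

Call a point *good* if it lies in $Z$, or if its $h$-orbit stays in $\Omega$ until it reaches $Z$. A point of $\Omega$ whose image is good is itself good.

**Lemma 14.** Every point of the tube is good. The $h$-orbit of every point of $\Omega$ reaches $Z\cup\Lambda$ within $O(\nu)$ steps.

*Proof.* We begin with the tube. The following sets are mapped into $Z$:

* the set $\Gamma\times[-12,-\eta/2]$;
* the set $(E_1\cup E_2)\times[-12,8]$, which contains $W$;
* the intersection of the tube with $O$.

The set $Y\times[-\eta/2,\alpha]$ is mapped into $\Theta\subseteq(Y\times[\alpha,8])\cup W$. By (b4) and Step 2, a point of $Y\times[\alpha,8]$ with $\mu\le5$ is mapped into $(Y\times[\alpha,8])\cup W$ as well. If $\mu\le1$, its height is multiplied by $8$. If $1\le\mu\le5$, its image lies in $W$ or satisfies $\mu=8$, and is mapped into $Z$ in the next step. Since $\log(8/\alpha)=O(\nu)$, every point of the tube reaches $Z$ within $O(\nu)$ steps.

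The remaining points of $\Omega$ lie in $D\times[\alpha,8]$. A point in the interior of $U_i$ is mapped into the tube, into $\Lambda$, or into $D\times[4\beta,\eta]$. In the last case its height at least doubles.

Consider a point outside the interiors of $U_1$ and $U_2$. If $\mu\le1$, its height is multiplied by $8$. If $\mu\ge5$, it is mapped into $Z\cup\Lambda$. If $1\le\mu\le5$, it is mapped into $W$ or into the part of $O$ where $\mu=8$, and from there into $Z\cup\Lambda$.

A height in $[\alpha,8]$ can double only $O(\nu)$ times in succession. This proves the second claim. ∎

By (3), Lemma 13 and Lemma 14, the discs $S_i$ and $K_i\times\{\beta\}$ consist of good points.

**Lemma 15.** For $0\le k\le\nu+1$ and $i=1,2$, the loop $\partial D_i\times\{\beta\}$ is null-homotopic within the set of good points of
$$D_i\times\bigl[\,8^{-k}\beta,\ \max\{\beta,8^{1-k}\}\,\bigr].$$

*Proof.* We use induction on $k$. For $k=0$, slide the loop up the tube to $\partial S_i$ and contract it in $S_i$.

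Suppose that the claim holds for some $k\le\nu$ and both values of $i$. Fix $i$. The boundary of each rectangle $R_{i,p}\times\{\beta\}$ lies in the union of $K_i\times\{\beta\}$ and the tube, and this union consists of good points. It therefore suffices to fill each loop $\partial R_{i,p}\times\{\beta\}$ by a singular disc of good points in the box prescribed for $k+1$.

Let $a_l^{\pm1}$ be the $p$-th letter of $c_i$. By (b1), $h$ restricts to a homeomorphism
$$R_{i,p}\times[\alpha,1]\longrightarrow D_l\times[8\alpha,8],$$
which multiplies heights by $8$. It takes our loop to $\partial D_l\times\{8\beta\}$. Slide the image loop down the tube to height $\beta$ and apply the induction hypothesis. This fills the image loop by a singular disc of good points in
$$D_l\times\bigl[\,8^{-k}\beta,\ \max\{8\beta,8^{1-k}\}\,\bigr].$$
Since $k\le\nu$, we have $8^{-k}\beta\ge8\alpha$. The disc thus lies in the range of the homeomorphism. Its pull-back consists of good points and lies in
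$$R_{i,p}\times\bigl[\,8^{-k-1}\beta,\ \max\{\beta,8^{-k}\}\,\bigr],$$
as required. ∎

### A.4 The escaping map

For $k=\nu+1$, the discs of Lemma 15 lie in $D\times[\alpha,\eta]$. Join them to the loops $\partial D_i\times\{-\eta\}$ along the tube. We obtain a continuous map $w\colon\Lambda\to\Omega$ that fixes $\Gamma\times\{-\eta\}$ pointwise and whose values are low and good. Extend $w$ by the identity on $\Omega\cup Z$, and put
$$H=w\circ h\colon\Omega\to\Omega\cup Z.$$
This map is continuous and admissible.

By Lemma 14, the $H$-orbit of every point of $\Omega$ reaches a good point within $O(\nu)$ steps. From a good point, the $H$-orbit coincides with the $h$-orbit until it reaches $Z$, which takes another $O(\nu)$ steps. A point of $Z$ either has height below $-9$ or lies in $\Gamma\times[-9,-\eta]$. On the latter set $H(x,v)=(\varphi(x),\max\{2v,-12\})$. Hence every orbit starting in $\Omega\cup Z$ reaches a height below $-9$ within $O(\nu)$ steps.

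We next extend $H$ over $M'=D\times[-12,\alpha]$, which contains $M\setminus\Omega$. On the closed set $\{z\in M':\operatorname{ht}F(z)\le-\eta\}$ let $H=F$. This map is continuous, has values in $\Gamma\times[-12,-\eta]$, and agrees with Step 1.

On the closed set $\{z\in M':\operatorname{ht}F(z)\ge-\eta\}$ the values of $F$ are low. The map $H$ is already defined on a closed subset of this set. By admissibility, its values there lie in
$$(\Gamma\times[-\eta,\alpha])\cup(D\times[\alpha,\eta]),$$
which is the set of low points of $\Omega\cup Z$. This is a compact contractible polyhedron, so (E1) extends $H$ with values in it.

We now have a continuous admissible map $H\colon M\to\Omega\cup Z$. Every orbit of $H$ reaches a height below $-9$ within $O(\nu)$ steps.

Finally, let
$$g=e_\eta\circ H\circ\kappa_\eta.$$
This map is continuous, and $g^k=e_\eta\circ H^k\circ\kappa_\eta$ for all $k\ge1$. Since $e_\eta$ sends points of height below $-9$ out of $Q$, the map $g$ escapes within $O(\nu)$ steps.

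It remains to estimate $\|g-f_P\|_\infty$. The maps $e_\eta$ and $e_0$ agree on points that are not low, and both have norm at most $\eta/9$ on low points. Admissibility therefore gives
$$\|e_\eta\circ H-e_0\circ F\|\le2\eta/9\quad\text{on }M.$$
Let $z\in\mathbb R^d$. If $|9z_3|\ge\eta$, then $\kappa_\eta(z)=\kappa_0(z)$, so $e_0(F(\kappa_\eta(z)))=f_P(z)$. Otherwise, by (1), both $e_0(F(\kappa_\eta(z)))$ and $f_P(z)$ have norm at most $8\eta/9$. Altogether,
$$\|g-f_P\|_\infty\le\frac{2\eta}9+\frac{16\eta}9=2\cdot8^{-\nu}.$$
This proves Lemma 8. ∎
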